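# Approximating the maximum Net Present Value of a Steiner tree with any number of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted Steiner tree is built outward from a root, one edge at a time. Edges cost money, terminals yield money when they are reached, and both cash flows are discounted exponentially. Existing algorithms for maximizing the resulting Net Present Value (NPV) locate one or two Steiner points for a prescribed topology and construction order. We treat any number of terminals, and choose the topology, the Steiner points, the order and the set of optional terminals together.

For every fixed norm in fixed dimension, including the gradient metric used in underground mining, we give a deterministic algorithm whose NPV is within $\varepsilon(K+\min\{R,V-R\})$ of the maximum. Here $R$ and $K$ are the discounted revenue and cost of an optimal tree, and $V$ is the total undiscounted value. On inputs of size $N$ it uses $f(\varepsilon)N^{O(1)}$ operations on real numbers. It is an efficient polynomial-time approximation scheme for the NPV whenever $R$ exceeds $K$ by a fixed proportion. In the rectilinear plane, unless P = NP, such a relative guarantee is impossible without a profit margin, and the running time cannot also be polynomial in $1/\varepsilon$.

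**Keywords** Network optimization · Optimal mine design · Net Present Value · Steiner trees · Approximation schemes

## 1 Introduction

A shortest tree is the best way to connect a set of points if it can be built instantly. When construction takes years, a longer tree that reaches the valuable points sooner may be worth more. Its worth is measured by the Net Present Value (NPV), which is the discounted revenue less the discounted cost. The best layout then depends on the order of construction, and the best order depends on the layout.

This problem arises in designing the access network of an underground mine. Sirinanda, Brazil, Grossman, Rubinstein and Thomas [1] introduced *discounted Steiner trees* in order to optimize access design and scheduling together, with the aim of a theory that applies to any mine. They located a single Steiner point joining a portal to two ore bodies that are reached in a given order. They named the gradient constraint and multiple Steiner points as the next problems, and later treated one gradient-constrained Steiner point [2,3] and two Steiner points serving three ore bodies [4]. To our knowledge, no polynomial-time algorithm with a performance guarantee has been given for the general problem. Solving it exactly is NP-hard, since it contains the Euclidean Steiner problem [5].

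The closest approximation results concern undiscounted objectives. In the expanding search problem [6,7], a tree is grown so as to minimize a weighted sum of arrival times. Griesbach *et al* [8] gave a polynomial-time approximation scheme for Euclidean graphs, building on Arora [9] and Sitters [10]. For the corresponding problem on paths, Skachkov and Dorn [11] obtained an *efficient* scheme, meaning that the degree of the polynomial does not depend on the accuracy. These methods control times up to a relative error. That does not control revenue, because changing a time $t$ to $(1+\delta)t$ multiplies a cash flow by $e^{-\delta t}$, and $t$ is unbounded. Blum *et al* [12] gave a constant-factor approximation for exponentially discounted rewards collected along a walk. A tree raises a further difficulty: work can resume from any point already built, so there is no single current position.

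We solve the general problem to any prescribed accuracy, for every fixed norm in fixed dimension. Let $R$ and $K$ be the discounted revenue and cost of an optimal tree, and let $V$ be the total value of the terminals. The *Discounted Steiner Tree Algorithm* finds a tree and a construction order with

$$NPV\ \ge\ NPV_{\max}-\varepsilon\,\bigl(K+\min\{R,\,V-R\}\bigr). \tag{1}$$

The number of real-arithmetic operations is bounded by a polynomial whose degree does not depend on $\varepsilon$. No bound is placed on the extent of the mine, the values or the discount rate. The gradient constraint is covered because it is described by a norm [13]. As in [1], one edge is built at a time, and haulage costs, turning circles and obstacles are not modelled.

The proof rests on two observations. The first is that almost all of the maximum revenue is earned by a *necklace*, which is a chain of small trees joined by straight edges and completed one after another. The total length of the small trees is bounded in terms of $\varepsilon$ alone. The second comes from the NPV formula of [1], in which the construction cost is equivalent to a fixed bonus paid on completion. Replacing that bonus by the value of the rest of the necklace makes each small tree an instance of the original problem, and one for which a relative error in time is harmless.

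The remaining sections are arranged as follows. Section 2 defines the problem and Section 3 proves the necklace theorem. Sections 4 and 5 solve the problem up to a small relative error in time. Section 6 states the algorithm and Section 7 proves (1). Section 8 gives the hardness results and Section 9 concludes.

## 2 Problem formulation

Fix a dimension $m$ and a norm on $\mathbb R^m$. After scaling the coordinates, there is an integer $\kappa$ such that $\|x\|_\infty\le\|x\|\le\kappa\|x\|_\infty$. For a mine with maximum gradient $g$, the appropriate norm on $\mathbb R^3$ is

$$\|x\|=\max\bigl\{\|x\|_2,\ \sqrt{1+g^{-2}}\,|x_3|\bigr\},$$

which is the length of a shortest path from $0$ to $x$ that obeys the constraint [13].

We are given a root $p_0$ and terminals $p_1,\dots,p_n$ with values $V_i\ge0$. Each terminal is either *mandatory* or *optional*. We write $V=\sum_i V_i$.

Following [1], let $D$ be the development rate, $C$ the cost per unit length and $d>0$ the discount rate, and put $r=1+d$ and $V_c=CD/\ln r$. We take $D/\ln r$ as the unit of length and measure time by the length built so far. A cash flow at time $t$ is then discounted by $e^{-t}$.

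A *plan* $P$ consists of three things:

- a finite tree $T$ with nodes in $\mathbb R^m$, straight edges and its root at $p_0$;
- an ordering of the edges in which every edge follows those between it and the root;
- a set of *served* terminals, each assigned to a node at its location.

The tree is an abstract one, so edges that happen to cross are not joined. The ends of an edge of length zero are identified. A plan is *feasible* if it serves every mandatory terminal.

The edges are built in order, at unit speed and away from the root. Let $t(y)$ be the time at which a point $y$ of $T$ is reached, and let $T_\tau$ be the part built by time $\tau$. Let $t_i$ be the time at which terminal $i$ is served, with $t_i=\infty$ if it is not served. We write $|\cdot|$ for total length and put $L(P)=|T|$. The discounted revenue, the discounted cost and the NPV are

$$R(P)=\sum_iV_ie^{-t_i},\qquad K(P)=V_c\bigl(1-e^{-L(P)}\bigr),\qquad NPV(P)=R(P)-K(P).$$

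For two mandatory terminals and one Steiner point, this is the objective function of [1]. For $\alpha\ge1$ we also define

$$G_\alpha(P)=\sum_iV_ie^{-\alpha t_i}+V_ce^{-\alpha L(P)}. \tag{2}$$

Thus $G_1=NPV+V_c$, and $G_\alpha$ is obtained from $G_1$ by multiplying every time by $\alpha$.

The coordinates are assumed to be rational in the chosen unit, with $N\ge n$ bits in total. Running times count operations on real numbers, including rounding, exponentials, logarithms and evaluations of the norm. The letter $f$ denotes a function that depends only on the normed space and may change between occurrences.

**Lemma 1** *Let $\Delta=\max_i\|p_i-p_0\|$. Every plan can be changed into one with at most $2n$ edges and length at most $n^2\Delta$, without increasing its length or any $t_i$.*

*Proof* List $0$ and the finite service times in increasing order. If some gap exceeds $n\Delta$, stop at the beginning of the first such gap and join each remaining served terminal directly to the root. This takes time at most $n\Delta$. Whether or not there was such a gap, all finite service times are now at most $n^2\Delta$. Delete every edge that leads to no served terminal, so that the length equals the last service time.

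Next consider each maximal path whose inner nodes have degree two and are neither the root nor assigned a terminal. Replace it by one edge, built in the place of the last edge of the path. No time increases. Apart from the root, there remain at most $n$ nodes with terminals and at most $n-1$ other nodes. □

By Lemma 1 and compactness, the maximum NPV is attained, and so is the maximum revenue, which we denote by $R^*$. Feasibility does not affect $R^*$, because missing terminals can be connected at the end.

## 3 The shape of a tree with nearly maximum revenue

Let $\rho(y)=\|y-p_0\|$ be the *radius* of a point $y$, and let $\rho_i=\rho(p_i)$. The *excess* of a plan at time $\tau$ is

$$x(\tau)=\tau-\max_{y\in T_\tau}\rho(y).$$

It is continuous and nonnegative, and $x(0)=0$. The *lag* of a point $y$ is $t(y)-\rho(y)$. It is nonnegative and does not decrease along a path leading away from the root.

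For walks, Blum *et al* [12] showed that little reward remains once the excess is large, and they split a walk at the distances from the root that it crosses only once. We adapt both ideas. For trees we must also control branches that are started long after their junctions were reached.

**Lemma 2** *In any plan, the terminals served after time $\tau\le L(P)$ contribute at most $2e^{-x(\tau)/3}R^*$ to the revenue.*

*Proof* Put $x=x(\tau)$. We may assume $x>0$. Consider the points $y$ of $T_\tau$ whose descendants in $T_\tau$ have total length at least $x/3$. They form a closed set containing the root. Choose such a $y$ farthest from the root along the tree. Every branch of $T_\tau$ below $y$ has length at most $x/3$, so some union $U$ of these branches satisfies $x/3\le|U|\le2x/3$.

Form two trees rooted at $p_0$. The first is $T_\tau$ with the branches in $U$ removed. The second is $U$ together with a straight edge from $p_0$ to $y$. Since $\rho(y)\le\tau-x$, both have length at most $\tau-x/3$.

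Each component of $T\setminus T_\tau$ hangs from a point of one of these trees, and we allocate it to that tree. This gives two plans, each of which builds its tree and then its allocated components in the original order. Every terminal originally served after $\tau$ is served at least $x/3$ earlier in one of them. Each plan has revenue at most $R^*$, and the bound follows. □

**Lemma 3** *In any plan and for any $Y>0$, the terminals served with lag greater than $Y$ contribute at most $3e^{-Y/7}R^*$.*

*Proof* Let $X=3Y/7$. Let $\tau$ be the first time at which $x(\tau)=X$, or let $\tau=L(P)$ if there is no such time. By Lemma 2, the terminals served after $\tau$ contribute at most $2e^{-Y/7}R^*$.

Let $z$ be a point of $T_\tau$ of greatest radius, and call the path from the root to $z$ the trunk. The rest of $T_\tau$ has length at most $\tau-\rho(z)\le X$. Rebuild $T_\tau$ by advancing along the trunk and completing every side branch as soon as its junction is reached.

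Suppose that terminal $i$ is served in $T_\tau$, and let $y$ be the last trunk point on the path to it. Then $\rho(y)\le\rho_i+X$. The trunk beyond $y$ has length at least $\rho(z)-\rho(y)$, so the new service time is at most

$$\tau-\rho(z)+\rho(y)\le\rho_i+2X.$$

Hence $\sum V_ie^{-\rho_i}\le e^{2X}R^*$, where the sum is over the terminals served in $T_\tau$. Those whose original lag exceeds $Y$ therefore contribute at most $e^{2X-Y}R^*=e^{-Y/7}R^*$ to the original plan. □

A *necklace* is a plan composed of smaller plans $S_1,\dots,S_c$, called *beads*. The bead $S_j$ is rooted at its *entry* $u_j$ and has a distinguished node $v_j$, its *exit*. With $v_0=p_0$, the order of construction is

$$\text{edge }v_0u_1,\quad S_1,\quad\text{edge }v_1u_2,\quad S_2,\quad\dots,\quad S_c.$$

Only the beads serve terminals, and each serves at least one. Every terminal served by $S_j$ must have a strictly smaller radius than every terminal served by $S_{j+1}$. In particular, $c\le n$.

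**Theorem 1** *Suppose that $R^*>0$. For $0<\eta<1/2$, put $Y=7\ln(3/\eta)$ and*

$$\Lambda(\eta)=Y^2/\eta+2Y+1. \tag{3}$$

*There is a necklace with revenue at least $(1-2\eta)R^*$ whose beads have total length at most $\Lambda(\eta)$.*

*Proof* Take a plan with revenue $R^*$. Keep only the terminals of lag at most $Y$ and the paths leading to them, and build these paths in the original order. No time increases. By Lemma 3, the resulting tree $T$ has revenue at least $(1-\eta)R^*$. Every point of $T$ has lag at most $Y$.

Let $\sigma$ be the greatest radius in $T$. If $\sigma=0$, then $T$ is a single bead of length zero, so assume $\sigma>0$. The lag of the last point built gives $|T|\le\sigma+Y$.

For an interval $J\subseteq[0,\sigma]$, let $T(J)$ be the set of points of $T$ with radius in $J$, and put

$$\mu(J)=|T(J)|-|J|.$$

Since $\rho$ is 1-Lipschitz, a path that attains every radius in $J$ has length at least $|J|$ inside $T(J)$. Thus $\mu$ is a nonnegative measure of total mass at most $Y$. We extend it by zero outside $[0,\sigma]$.

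Let $\nu(s)\ge1$ be the number of points of $T$ with radius $s\in[0,\sigma]$. Call $s\in(0,\sigma)$ *good* if

$$\nu(s)=1\qquad\text{and}\qquad\mu([s-Y,s])\le\eta.$$

The integral of $\nu$ is the total variation of $\rho$ along the edges, which is at most $|T|$. So the first condition fails on a set of measure at most $Y$. Fubini's theorem gives $\int\mu([s-Y,s])\,ds\le Y^2$, so the second fails on a set of measure at most $Y^2/\eta$.

For each served terminal choose $a_i\le\rho_i\le b_i$, where $a_i$ is good or zero, and $b_i$ is good or equal to $\sigma$. Take $a_i$ within $1/(2n)$ of the supremum of its permitted values, and $b_i$ within $1/(2n)$ of the infimum of its permitted values. The good radii in $[a_i,b_i]$ then have measure at most $1/n$.

Let $J_1,\dots,J_c$ be the components of the union of these intervals, in increasing order, and put $S_j=T(J_j)$. Then

$$\sum_j|S_j|\le\sum_j|J_j|+Y\le(Y+Y^2/\eta+1)+Y=\Lambda(\eta).$$

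Write $J_j=[a,b]$. Let $u_j$ be the unique point of radius $a$, or the root if $a=0$. Let $v_j$ be the unique point of radius $b$, or any node of $S_j$ if $b=\sigma$. A simple path attains a good radius at most once. Therefore the path from the root to any point of $S_j$ passes through $u_j$ and then stays in $S_j$. So $S_j$, built in the original order, is a plan rooted at $u_j$.

For the same reason, the interior of the path from $v_{j-1}$ to $u_j$ has radii in the gap preceding $J_j$. Replacing these paths by straight edges gives a necklace.

Let terminal $i$ lie in $S_j$, and let $t_i$ be its service time in $T$. Its service time in the necklace is at most

$$|T([0,a))|+|S_j\cap T_{t_i}|\ \le\ t_i+|T([0,a))\setminus T_{t_i}|.$$

The last term is zero if $a=0$. Otherwise put $J=[a-Y,a)\cap[0,\sigma]$. A point $y$ of $T([0,a))\setminus T_{t_i}$ has $t(y)>t_i\ge a$ and lag at most $Y$, so it lies in $T(J)$. The tree $T_{t_i}$ contains the path to $u_j$, which has length at least $|J|$ inside $T(J)$. The last term is therefore at most $\mu(J)\le\eta$.

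The revenue of the necklace is at least $e^{-\eta}(1-\eta)R^*\ge(1-2\eta)R^*$. □

The bound (3) does not depend on $n$, the dimension or the norm.

## 4 Trees of bounded length

In this section we optimize over plans of length at most $B$, allowing a delay of $\delta B$. We follow Arora's framework of dissections, portals and patching [9]. Edges are coloured by their period of construction, and the connections within each colour must be preserved. We prove the required patching statement directly.

A *box* $Q$ is a product of $m$ nonempty intervals of integers. The length of a side is the number of integers in it, and $s(Q)$ denotes the longest side length. If $s(Q)\ge2$, let $a$ be the first axis along which $Q$ is longest. A *cut* of $Q$ is a hyperplane $x_a=z+1/2$, with $z$ an integer, that leaves at least $s(Q)/4$ layers of $Q$ on each side. There are at least $\lfloor s(Q)/2\rfloor\ge s(Q)/3$ cuts.

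A *dissection* of a cube $Q_0$ of side $M\ge2$ is a binary tree of boxes obtained by cutting until only single points remain. By induction, all sides of a box $Q$ in a dissection have length at least $s(Q)/4$. The depth is at most $h=\lceil m\log_{4/3}M\rceil$.

Fix integers $k,w\ge1$ and a number $0<\xi\le1$, and put

$$\gamma=\frac{\xi}{12m\kappa(2m+4)},\qquad q=2mwk\lceil2m/\gamma\rceil^{2m}.$$

Let $\pi(Q)$ be the largest power of two not exceeding $\max\{1,\gamma s(Q)/h\}$. A point of $Q$ is a *portal* if it lies in the first $w$ or last $w$ layers of $Q$ along some axis, and its other coordinates are multiples of $\pi(Q)$. A box has at most $2mw(2h/\gamma+1)^{m-1}$ portals.

A *coloured graph* is a loopless multigraph on lattice points whose edges have colours in $\{1,\dots,k\}$. We write $\ell_j$ for the total length of its edges of colour at most $j$.

**Lemma 4** *Let $H$ be a coloured graph on $Q_0$ whose edges have $\|\cdot\|_\infty$-length at most $w$. There are a dissection and a coloured graph $H'$ on $Q_0$ such that*

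*(I) the ends of each edge of $H$ are joined in $H'$ by a path of that edge's colour;*

*(II) $\ell_j(H')\le\ell_j(H)+\xi|H|$ for every $j$;*

*(III) for every box $Q$ of the dissection, at most $q$ edges of $H'$ have exactly one end in $Q$, and these ends are portals of $Q$.*

*Proof* We work from the top down. Each box $Q$ receives an ordered list $E(Q)$ of edges with both ends in $Q$. The list $E(Q_0)$ consists of the edges of $H$.

Let $X$ be a cut of $Q$. Write each edge crossing $X$ as $uv$, with $u$ on the lower side. Define the distance between two such edges $uv$ and $u'v'$ as $\|u-u'\|_1+\|v-v'\|_1$. Let $\lambda_Q(e,X)$ be the least distance from $e$ to an earlier edge of $E(Q)$ that has the same colour and crosses $X$, or $\infty$ if there is none.

To cut along $X$, treat each crossing edge $e=uv$ by one of two rules.

(a) If $\lambda_Q(e,X)\le\gamma s(Q)$, let $u'v'$ attain this distance. Delete $e$, and join $u$ to $u'$ and $v$ to $v'$ by monotone paths of unit lattice edges. This creates $\lambda_Q(e,X)$ unit edges.

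(b) Otherwise, keep the coordinates of $u$ and $v$ normal to $X$. Move each of their other coordinates by at most $\pi(Q)-1$ to a multiple of $\pi(Q)$, staying in $Q$. This is possible because every side has length at least $\pi(Q)$. Call the resulting points $\bar u$ and $\bar v$. Replace $e$ by the *bridge* $\bar u\bar v$, and join $u$ to $\bar u$ and $v$ to $\bar v$ by monotone lattice paths. This creates at most $2m\gamma s(Q)/h$ unit edges.

All new edges take the colour of $e$. The new paths do not cross $X$. Each half of $Q$ inherits its uncut edges in their old order, followed by its new unit edges. We choose the cut that creates the fewest unit edges, and continue in both halves. The graph $H'$ consists of all the bridges.

For (I), we claim that the ends of every edge of $E(Q)$ are joined by bridges of its colour. The list of a single point is empty. If the claim holds for the two halves of $Q$, it follows for the crossing edges by induction along $E(Q)$.

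For (II), let $Z$ be the total number of unit edges created. Let $z_Q(e,X)$ be the number that $e$ would create if $Q$ were cut along $X$. The best cut is no worse than the average, so

$$Z\le3\sum_Q\sum_X\sum_e\frac{z_Q(e,X)}{s(Q)}. \tag{4}$$

Fix an edge $e$, original or new, and a hyperplane $X$ that it crosses. The boxes of the dissection for which $e\in E(Q)$ and $X$ is a possible cut form a nested sequence of at most $h$ boxes. They are all cut along the same axis, so $s(Q)$ is multiplied by at most $3/4$ from each to the next. Along this sequence $\lambda_Q(e,X)$ cannot decrease, because edges preceding $e$ in the list can only disappear.

Reading backwards from the last box in which rule (a) applies, the terms of (4) due to that rule are thus at most $\gamma,\ \tfrac34\gamma,\ (\tfrac34)^2\gamma,\dots$. They sum to at most $4\gamma$. The terms due to rule (b) sum to at most $2m\gamma$.

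An edge $uv$ crosses $\|u-v\|_1$ of the hyperplanes $x_a=z+1/2$, so there are at most $m|H|+Z$ pairs $(e,X)$. Hence

$$Z\le3(2m+4)\gamma\,(m|H|+Z)=\frac{\xi}{4m\kappa}(m|H|+Z),$$

which gives $Z\le\xi|H|/(2\kappa)$. A unit edge has length at most $\kappa$. A bridge exceeds the edge it replaces by at most the length of the paths created with it. Each $\ell_j$ therefore grows by at most $2\kappa Z\le\xi|H|$.

For (III), the edges of one colour treated by rule (b) at a box $Q$ are more than $\gamma s(Q)$ apart. Divide each of their $2m$ coordinate ranges into $\lceil2m/\gamma\rceil$ equal parts. No two of the edges fall in the same cell, so each cut produces at most $k\lceil2m/\gamma\rceil^{2m}$ bridges.

A bridge with exactly one end in $Q$ was made at a proper ancestor $Q'$. That end lies within $w$ layers of the cut of $Q'$, and $Q$ lies on one side of this cut. Its other coordinates are multiples of $\pi(Q')$, and hence of $\pi(Q)$. It is therefore a portal of $Q$. Different ancestors use different hyperplanes, and at most $2mw$ of these lie within $w$ layers of $Q$ without splitting it. This gives the bound $q$. □

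The dynamic program below rounds lengths to a geometric scale, a device also used for the $k$-TSP in [14].

**Theorem 2** *Let $B>0$ and $0<\delta\le1$, and let $\phi_1,\dots,\phi_n:[0,\infty]\to\mathbb R\cup\{-\infty\}$ be nonincreasing. With $f(\delta)n^{O(m)}$ operations and evaluations of the $\phi_i$, one can find a plan $P$ such that $L(P)\le(1+\delta)B$ and*

$$\sum_i\phi_i\bigl(t_i(P)\bigr)\ \ge\ \sum_i\phi_i\bigl(t_i(P^*)+\delta B\bigr) \tag{5}$$

*for every plan $P^*$ with $L(P^*)\le B$.*

*Proof* Put $k=\lceil2/\delta\rceil$, $\tau=B/k$, $w=8\kappa k+1$ and $\xi=1/(8k)$. Take a lattice with origin $p_0$ and mesh $\tau/(16\kappa n)$. Rescale lengths and the arguments of the $\phi_i$ so that the mesh is one, and let $Q_0=[-B,B]^m\cap\mathbb Z^m$.

Represent each terminal within distance $B$ of $p_0$ by the lattice point obtained by rounding its coordinates. Lattice points will receive labels in $\{1,\dots,k,\infty\}$. Terminal $i$ takes the label $j_i$ of its representative, or $\infty$ if it has none, and its *gain* is $\phi_i((j_i+1)\tau)$.

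*A good labelled graph exists.* By Lemma 1 we may assume that $P^*$ has at most $2n$ edges. Give an edge completed at time $t$ the colour $\lceil t/\tau\rceil$. The edges of colour at most $j$ then form a rooted subtree of length at most $j\tau$.

Divide the edges into at most $B/(w-1)+2n$ pieces of length at most $w-1$. Round the ends of the pieces to the lattice and discard loops. Each piece now has $\|\cdot\|_\infty$-length at most $w$ and has grown by at most $\kappa$. The resulting graph $H$ satisfies $\ell_j(H)\le(j+1/4)\tau$ and $|H|\le2B$.

Lemma 4 gives a dissection and a graph $H'$ with $\ell_j(H')\le(j+1/2)\tau$. Label each point by the least $j$ for which it is joined to the origin in $H'$ by colours at most $j$, or by $\infty$ if there is no such $j$. Then $(j_i+1)\tau\le t_i(P^*)+2\tau$. The total gain is thus at least the right side of (5).

*The dynamic program.* A *partial solution* for a box $Q$ consists of a coloured graph on $Q$, a labelling of $Q$, and a set $I$ of at most $q$ portals of $Q$, subject to the following condition.

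(∗) Each point with a finite label $j$ is joined, by colours at most $j$, to the origin or to a point of $I$ with label at most $j$.

Its gain is that of the terminals represented in $Q$. Its *state* records $I$, the labels on $I$, and, for each $j$, the partition of $I\cup(\{0\}\cap Q)$ into classes connected by colours at most $j$.

For a single point we list all partial solutions. For a larger box we try every cut and every pair of stored solutions for the two halves, with sets $I'$ and $I''$. We also try every choice of at most $q$ coloured edges between $I'$ and $I''$, and every admissible $I\subseteq I'\cup I''$. Condition (∗) need only be checked on $I'\cup I''$. Both this check and the new state are determined by the two old states and the choices just made.

Solutions with $\ell_k>2B$ are discarded. Define $\theta$ by $(1+\theta)^h=1+1/(8k)$. Put two solutions in the same class if they have the same state and, for each $j$, their values of $\ell_j$ are both zero or lie in the same interval $[(1+\theta)^a,(1+\theta)^{a+1})$ with $a$ an integer. Store one solution of greatest gain from each class.

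*Correctness.* Restrict $H'$ and its labelling to a box $Q$ of its dissection, and let $I$ consist of the ends in $Q$ of the edges leaving $Q$. By Lemma 4(III) and the choice of labels, this is a partial solution, and it arises from the restrictions to the two halves by one of the combinations above. By induction on the height $b$ of $Q$, some stored solution has the same state, at least the same gain, and lengths $\ell_j$ at most $(1+\theta)^b$ times as large. The combinations needed for this induction have length at most $2B$ and are not discarded.

Among the solutions stored for $Q_0$ with $I=\emptyset$ and $\ell_j\le(j+3/4)\tau$ for all $j$, choose one of greatest gain. Its gain is at least that of $H'$. For $j=1,\dots,k$ in turn, extend the lattice tree built so far to span the component of the origin in colours at most $j$. Then join the terminals with label $j$ to their representatives, which lie in this component by (∗).

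These last edges have total length at most $\kappa n/2<\tau/4$. So a terminal with label $j$ is served by time $(j+1)\tau$, and the total length is at most $B+\tau$. This proves (5) and the length bound.

*Running time.* Here $M=O(n/\delta)$. There are at most $M^{2m}$ boxes, each with at most $M$ cuts. Every nonzero $\ell_j$ lies in $[1,2B]$, so each box has at most $(\ln(n+2))^{f(\delta)}$ classes. For an integer $c\ge0$ we have $(\ln(n+2))^c\le c!\,(n+2)$, and the stated bound follows. □

## 5 Competing with a slightly slower schedule

We now remove the bound on the length. Construction is restarted from the root at geometrically increasing times, and we average over the offset of these times. This idea comes from work on latency problems [10,8].

**Theorem 3** *For $0<\delta\le1$ and any $V_c\ge0$, one can find with $f(\delta)N^{O(m)}$ operations a feasible plan $P$ such that $G_1(P)\ge G_{1+\delta}(P^*)$ for every feasible plan $P^*$.*

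*Proof* Serve any terminals at $p_0$ at time zero and set them aside. If none remain, the plan with no edges is optimal. Otherwise let $\Delta_0$ and $\Delta$ be the least and greatest radii of the remaining terminals.

We construct a list of candidates and return the feasible one with the largest $G_1$. The plan with no edges is one candidate. By Lemma 1, it then suffices to consider plans $P^*$ whose length $L^*$ lies in $[\Delta_0,n^2\Delta]$. Write $t_i^*=t_i(P^*)$.

Put $b=\lceil13/\delta\rceil$ and $A=2^b$. There is one further candidate for each $a\in\{0,\dots,b-1\}$ and each $\hat L\le2n^2\Delta$ of the form $\Delta_0(1+1/b)^z$, with $z\ge0$ an integer.

Let $B_j=2^aA^j$ for $j\in\mathbb Z$. For $t>0$, define $j(t)$ by $B_{j(t)-1}<t\le B_{j(t)}$, and put $\beta(t)=B_{j(t)-1}$. As $a$ varies, $\beta(t)$ runs through distinct powers of two less than $t$. Its mean is therefore at most $2t/b$.

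The candidate has stages $j=j(\Delta_0),\dots,J$, where $J=j(\hat L)$. Define disjoint windows $W_j=[4B_{j-1},4B_j)$ for $j<J$, and $W_J=[4B_{J-1},\infty)$. Put

$$\phi_{ij}(t)=V_i\int_{W_j\cap[t+2B_{j-1},\,\infty)}e^{-s}\,ds,$$

except that $\phi_{iJ}(\infty)=-\infty$ when terminal $i$ is mandatory.

For each stage, apply Theorem 2 to these functions with accuracy $1/A$ and length bound $\min\{B_j,\hat L\}$, and call the result $P_j$. The candidate $P$ builds the plans $P_j$ in succession, each from $p_0$, and serves each terminal at the first opportunity.

Stage $j$ begins by time $(1+1/A)\sum_{l<j}B_l\le2B_{j-1}$. Since the windows are disjoint,

$$R(P)\ge\sum_j\sum_i\phi_{ij}\bigl(t_i(P_j)\bigr),\qquad L(P)\le\hat L+3\beta(\hat L). \tag{6}$$

Take $\hat L$ with $L^*\le\hat L\le(1+1/b)L^*$. In (5), compare $P_j$ with the part of $P^*$ built by time $B_j$. The delay in (5) is at most $B_{j-1}$. For $j=J$ this part is all of $P^*$, so the right side of (5) is finite. Hence $P_J$, and with it $P$, is feasible.

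A terminal served by $P^*$ contributes

$$V_i\sum_{j=j(t_i^*)}^{J}\ \int_{W_j\cap[t_i^*+3B_{j-1},\,\infty)}e^{-s}\,ds$$

or more to the sum of the right sides of (5). For $j>j(t_i^*)$ we have $t_i^*\le B_{j-1}$, so the integral is over all of $W_j$. For $j=j(t_i^*)$, the point $t_i^*+3B_{j-1}$ lies in $W_j$. The displayed expression therefore equals $V_ie^{-t_i^*-3\beta(t_i^*)}$. With (6), this gives

$$G_1(P)\ \ge\sum_{i:\,t_i^*<\infty}V_ie^{-t_i^*-3\beta(t_i^*)}+V_ce^{-\hat L-3\beta(\hat L)}.$$

Average over $a$ and use the convexity of the exponential. Since $(1+6/b)(1+1/b)\le1+\delta$, some candidate has $G_1(P)\ge G_{1+\delta}(P^*)$.

Finally, $\log(n\Delta/\Delta_0)=O(N)$, so Theorem 2 is applied at most $f(\delta)N^2$ times. □

## 6 Discounted Steiner Tree Algorithm (DSTA)

The algorithm assembles a necklace backwards, from the most distant terminals towards the root. Suppose that a bead $S$ is followed by a plan that starts at its exit and has revenue $F$, measured from its own start. Together they earn

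$$R(S)+Fe^{-L(S)}.$$

By (2), this is $G_1(S)$ with $F$ in place of $V_c$. The bead can therefore be chosen by Theorem 3.

Number the terminals so that $\rho_1\le\dots\le\rho_n$. The algorithm stores plans $P(i,y)$ that are rooted at $y$ and serve only terminals among $p_i,\dots,p_n$. The revenue of $P(i,y)$ is denoted by $F(i,y)$.

Let $\mathcal I(i,j,u,v)$ be the following instance:

- the root is $u$;
- the terminals $p_i,\dots,p_j$ are optional and have their given values;
- there is one mandatory terminal, at $v$, with value zero;
- the constant $V_c$ is replaced by $F(j+1,v)$.

---

**Algorithm 1:** Discounted Steiner Tree Algorithm

**Input:** the points $p_0,\dots,p_n$, the values $V_i$, the mandatory terminals, $V_c$, and $0<\varepsilon\le1/2$

**Output:** a feasible plan

1. Obtain $P^{(1)}$ by applying Theorem 3 to the input with $\delta_1=\varepsilon/\ln(2/\varepsilon)$.
2. Set $\eta=1/\lceil5/\varepsilon\rceil$, $\Lambda=\Lambda(\eta)$ and $\delta_2=\eta/(\Lambda+1)$.
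3. Let $\Gamma$ be the set of points of $\frac{\eta}{\kappa n}\mathbb Z^m$ within distance $\Lambda+1$ of a terminal.
4. For $y\in\Gamma$, let $P(n+1,y)$ have no edges and set $F(n+1,y)=0$.
5. **for** $i=n,n-1,\dots,1$ **do**
   - For all $i\le j\le n$ and $u,v\in\Gamma$, apply Theorem 3 to $\mathcal I(i,j,u,v)$ with $\delta_2$. Let $S(i,j,u,v)$ be the plan found, and let $g(i,j,u,v)$ be its value of $G_1$ in that instance.
   - For each $y\in\Gamma\cup\{p_0\}$, set $F(i,y)=\max_{j,u,v}e^{-\|y-u\|}g(i,j,u,v)$.
   - For a maximizing choice, let $P(i,y)$ consist of the edge $yu$, then $S(i,j,u,v)$, then $P(j+1,v)$.
6. Let $P^{(2)}$ be $P(1,p_0)$, followed by edges from $p_0$ to any unserved mandatory terminals.
7. Return whichever of $P^{(1)}$ and $P^{(2)}$ has the larger NPV.

---

## 7 Accuracy and running time of the algorithm

**Lemma 5** *The plan $P^{(2)}$ has revenue at least $(1-\varepsilon)R^*$.*

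*Proof* The beads of a stored plan use disjoint ranges of indices, so no value is counted twice and $R(P^{(2)})\ge F(1,p_0)$.

Assume that $R^*>0$, and take the necklace $S_1,\dots,S_c$ of Theorem 1. Every entry and exit is within distance $\Lambda$ of a terminal, and hence within $\eta/(2n)$ of a point of $\Gamma$. Move it to that point by adding a first or last edge to its bead, and let the edges between beads join the new points.

Each bead and each connecting edge grows by at most $\eta/n$. Service times therefore increase by at most $2\eta$, and the beads now have total length at most $\Lambda+1$.

The beads are ordered by radius. So there are indices $1=i_1<\dots<i_{c+1}=n+1$ such that $S_l$ serves only terminals with $i_l\le i<i_{l+1}$. Put $F_{c+1}=0$ and

$$F_l=e^{-\|v_{l-1}-u_l\|}\Bigl(\sum_iV_ie^{-(1+\delta_2)t_i(S_l)}+F_{l+1}\,e^{-(1+\delta_2)L(S_l)}\Bigr).$$

The bead $S_l$ is feasible for $\mathcal I(i_l,i_{l+1}-1,u_l,v_l)$. Theorem 3 and downward induction on $l$ give $F(i_l,v_{l-1})\ge F_l$.

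Now $F_1$ is the revenue of the necklace when time spent inside the beads is multiplied by $1+\delta_2$. This delays each terminal by at most $\delta_2(\Lambda+1)=\eta$. Hence

$$F(1,p_0)\ge e^{-3\eta}(1-2\eta)R^*\ge(1-5\eta)R^*\ge(1-\varepsilon)R^*.\qquad\square$$

**Theorem 4** *Fix a norm on $\mathbb R^m$. For $0<\varepsilon\le1/2$, the DSTA uses $f(\varepsilon)N^{O(m)}$ operations and returns a feasible plan $P$ such that, for every feasible plan $P^*$,*

$$NPV(P)\ \ge\ NPV(P^*)-\varepsilon\Bigl(K(P^*)+\min\bigl\{R(P^*),\,V-R(P^*)\bigr\}\Bigr). \tag{7}$$

*Proof* Let $R$, $K$, $L$ and $t_i$ refer to $P^*$. For $t\ge0$ we have

$$e^{-t}-e^{-(1+\delta_1)t}\le\delta_1te^{-t}\qquad\text{and}\qquad te^{-t}\le1-e^{-t}.$$

By Theorem 3,

$$NPV(P^*)-NPV(P^{(1)})\ \le\ G_1(P^*)-G_{1+\delta_1}(P^*)\ \le\ \delta_1\sum_{i:\,t_i<\infty}V_it_ie^{-t_i}+\delta_1K. \tag{8}$$

The sum in (8) is at most $V-R$, and $\delta_1\le\varepsilon$. So the error is at most $\varepsilon(K+V-R)$.

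It remains to bound the error by $\varepsilon(K+R)$. If $L\le\ln(2/\varepsilon)$, the sum in (8) is at most $R\ln(2/\varepsilon)$, and $P^{(1)}$ meets this bound.

If $L>\ln(2/\varepsilon)$, then $K\ge(1-\varepsilon/2)V_c$. Hence $K(P^{(2)})\le V_c\le(1+\varepsilon)K$. Lemma 5 gives $R(P^{(2)})\ge(1-\varepsilon)R$, so $P^{(2)}$ meets the bound.

For the running time, $|\Gamma|\le f(\varepsilon)n^{m+1}$. Theorem 3 is applied at most $1+n^2|\Gamma|^2$ times, to instances whose coordinates have at most $f(\varepsilon)N$ bits. The maximizations take $O(n^2|\Gamma|^3)$ further operations. □

**Corollary 1** *For a fixed norm in fixed dimension, each of the following has an efficient polynomial-time approximation scheme in the model of Section 2:*

*(I) maximizing the discounted revenue;*

*(II) minimizing $V-NPV$, the value lost to discounting, construction and unserved terminals;*

*(III) maximizing the NPV, on instances where some optimal plan has $R\ge(1+\omega)K$ for a fixed $\omega>0$.*

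*Proof* Part (I) is Lemma 5. Inequality (7) gives $V-NPV(P)\le(1+\varepsilon)(V-NPV(P^*))$, which proves (II). In case (III) we have $K+R\le(1+2/\omega)(R-K)$, so the relative error in (7) is at most $(1+2/\omega)\varepsilon$. □

## 8 Limits of approximation

We use the fact that the rectilinear Steiner problem is strongly NP-complete [15; 16, problem ND13]. Precisely, given integer points $q_1,\dots,q_n$ in the plane, with coordinates bounded by a polynomial in $n$, and an integer $b$, it is NP-complete to decide whether the least rectilinear length $S$ of a tree connecting them is at most $b$. The number $S$ is an integer, because some shortest tree lies on the horizontal and vertical lines through the points [17].

**Theorem 5** *In the plane with the rectilinear norm,*

*(I) deciding whether the maximum NPV is positive is NP-hard, both when all terminals are mandatory and when all are optional;*

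*(II) unless P = NP, the maximum revenue cannot be approximated within a factor $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof* Let $U\ge\max\{S,b,1\}$ be a polynomially bounded integer. Let $q_1$ be a rightmost point, and put $z=q_1+(X,0)$, where $X>0$ is chosen below.

Every $q_i$ is at distance at least $X$ from $z$. A shortest tree connecting $z$ and all the $q_i$ has length $S+X$. Indeed, projecting such a tree onto the half-plane to the left of $q_1$ keeps the $q_i$ connected and removes horizontal length at least $X$.

We shall choose $Z\ge S+X$ and multiply all coordinates by $\lambda=1/(8Z^2)$. Lengths and times are quoted before this scaling. The function $\psi(t)=(1-e^{-\lambda t})/\lambda$ is increasing, and

$$t-1/8\le\psi(t)\le t\qquad\text{for }0\le t\le Z.$$

(I) Take $X=2Un-b-1/2$ and $Z=3Un$. Let $z$ be the root, give each $q_i$ the value $2U\lambda$, and put $V_c=1$. If $S\le b$, a shortest tree has

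$$NPV/\lambda\ge2Un(1-\lambda Z)-(S+X)\ge3/8.$$

Suppose instead that $S\ge b+1$. A plan serving every terminal has $NPV/\lambda\le2Un-\psi(S+X)\le-3/8$. A plan serving some but not all has $NPV/\lambda\le2U(n-1)-\psi(X)<0$. A plan serving none has $NPV\le0$.

(II) Take $w=4nU$, $X=wU$ and $Z=2X$. Let $q_1$ be the root, give each $q_i$ the value $1$, and give $z$ the value $w$. Then

$$(V-R)/\lambda=\sum_i\psi(t_i)+w\psi(t_z).$$

Building a shortest tree on the $q_i$ and then the edge $q_1z$ makes this at most $w(S+X+1/4)$.

Now consider any plan. If $t_i\le t_z$ for all $i$, then $t_z\ge S+X$, and the expression is at least $w(S+X-1/8)$. Otherwise $t_i>t_z\ge X$ for some $i$, and it is at least $(w+1)(X-1/8)\ge w(S+X-1/4)$.

Thus $(V-R^*)/(\lambda w)$ is within $1/4$ of $S+X$. Since $R^*\le V\le2w$, an estimate of $R^*$ with relative error $\lambda/16$ determines $S$. As $16/\lambda$ is polynomially bounded, the claim follows. □

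Part (I) shows that Corollary 1(III) cannot hold for all norms without a condition such as the profit margin, unless P = NP. Part (II) is the case $V_c=0$, and it rules out a fully polynomial version of Theorem 4 for all norms under the same assumption.

## 9 Conclusion

In any fixed normed space, the layout and the construction order of a discounted Steiner tree can be optimized together to within the error (7), with a number of operations that is polynomial for each fixed accuracy. This covers any number of Steiner points and the gradient constraint, the two extensions proposed in [1], and also selects the topology, the order and the optional terminals. The necklace theorem explains why a large mine is no harder than a small one. After an arbitrarily small loss of revenue, all branching is confined to subtrees whose total length is a bounded multiple of $D/\ln r$.

The function $f$ obtained here grows very quickly, and we make no claim that the DSTA is practical as it stands. The recursion of Section 6 can be run with any method for choosing the beads, so combining it with the iterative methods of [1–4] would be a natural experiment. Haulage costs, turning circles, obstacles and several development crews are not covered by our proofs, and are subjects for future work.
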